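# A Short Proof of Sampling-Free Privacy Accounting for Matrix Mechanisms under Random Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit deterministic privacy accounting for matrix mechanisms under random allocation. Schuchardt and Kalinin (2026) showed that, for $b$ batches per epoch and a $p$-banded strategy matrix, the Rényi divergence of integer order $\alpha$ can be computed exactly in time $O(bp\alpha^{2p})$ and memory $O(\alpha^p+bp)$. For other matrices they obtain an upper bound at the same cost. Their proof cuts a cyclic sum open, tabulates partial sums, and restores the interactions across the cut. We derive the result from one identity: deleting a mixture component only reweights the remaining ones. The identity holds for every matrix, so there is no cycle to close, and the band is needed only to count terms. We also give a short direct proof of the guarantee behind their conditional composition accountant. Separately, we show that the "add" Rényi divergence never exceeds the "remove" one.

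## 1 Introduction

Training with differential privacy (DP) usually means clipping gradients and adding Gaussian noise, as in DP-SGD [1]. Two techniques reduce the resulting loss of accuracy. The first is to randomize the batches, for instance by random allocation, or balls-in-bins sampling, which places each record in one random batch of the epoch [7, 8]. The second is to correlate the noise across steps with a matrix mechanism [9].

For uncorrelated noise, deterministic analyses of random allocation were given by Feldman and Shenfeld [12, 13] and by Dong et al. [10]. For correlated noise, Choquette-Choo et al. [7] reduced the problem to comparing a Gaussian mixture with a single Gaussian, which they did by Monte Carlo estimation. Later work extends that approach to other batching schemes [11, 15].

Schuchardt and Kalinin [17] analyzed the same pair without sampling. Their main result is an efficient Rényi accountant, which they complement with an accountant based on conditional composition [6]. Theirs is the only proof of these results that we know of.

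We simplify it by allowing arbitrary mixture weights. The larger class of problems is closed under deleting a component, and the algorithm repeats this one operation. The tools are classical. Deletion is a form of variable elimination [3], the reweighting is the Cameron–Martin shift written algebraically, and binomial recursions for moments of lognormal sums are familiar from option pricing [18]. From [17] we keep the truncation of the Gram matrix, the outer loop over $p-1$ exponents, the use of Jensen's inequality, and the construction of the per-step pairs.

**Contribution**

- We give a short, self-contained proof of the Rényi accountant of [17], with the same output and the same time and memory bounds.
- We condense the proof of their conditional composition guarantee to one telescoping product and a comparison of half-lines.
- We deduce from a theorem of Chen [5] that the Rényi accountant never needs the "add" direction. The other proofs do not use this.

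## 2 Background

### 2.1 Definitions of differential privacy

For mutually absolutely continuous distributions $U,V$, and for $\gamma>0$ and $\alpha>1$, the hockey-stick and Rényi divergences are
$$
H_\gamma(U\|V)=\sup_J\,\bigl(U(J)-\gamma V(J)\bigr),
\qquad
R_\alpha(U\|V)=\frac1{\alpha-1}\log \mathbb E_V\Big[\Big(\frac{\mathrm dU}{\mathrm dV}\Big)^{\alpha}\Big].
$$
The supremum is attained at $J=\{\mathrm dU/\mathrm dV>\gamma\}$. A mechanism is $(\varepsilon,\delta)$-DP exactly when $H_{e^\varepsilon}\le\delta$ for its output distributions on all neighboring datasets [2]. A pair $(U',V')$ *dominates* $(U,V)$, written $(U,V)\prec(U',V')$, if $H_\gamma(U\|V)\le H_\gamma(U'\|V')$ for all $\gamma>0$ [19].

### 2.2 (Subsampled) matrix mechanisms

Consider $k$ epochs of $b$ batches, so $N=kb$ steps, with noise level $\sigma>0$ and clipping norm $1$. Each record draws a uniform $i\in[b]$ and participates in steps $i,i+b,\dots,i+(k-1)b$. The strategy matrix $\mathbf C\in\mathbb R^{N\times N}$ is lower triangular and non-negative. It is *$p$-banded* if $\mathbf C_{nl}=0$ whenever $n-l\ge p$. Put
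$$
\mathbf m_i=\sum_{j=0}^{k-1}\mathbf C_{:,\,i+jb},\qquad
P=\frac1b\sum_{i=1}^b\mathcal N(\mathbf m_i,\sigma^2\mathbf I),\qquad
Q=\mathcal N(\mathbf 0,\sigma^2\mathbf I).
$$
By [7, Lemma 3.2], with the directions named as in [17], the pair $(P,Q)$ dominates the mechanism for the "remove" relation and $(Q,P)$ dominates it for the "add" relation. Everything below is a statement about these two explicit distributions.

## 3 Problem statement

We want to evaluate or bound the divergences between $P$ and $Q$ deterministically. They depend on the means only through the Gram matrix $G_{ij}=\langle\mathbf m_i,\mathbf m_j\rangle\ge0$. Given an integer $p\ge1$, call $i,j\in[b]$ *far* if
$$
p\le|i-j|\le b-p .
$$
Let $\tau$ be the largest $G_{ij}$ over far pairs, with $\tau=0$ if there are none.

The difficulty is that the end of one epoch overlaps the start of the next. Even for banded $\mathbf C$, the components therefore interact around a cycle. The program in [17] tabulates sums over the components *already processed*. It collects their interactions in three separate phases: within a prefix, along a sliding window, and between the last window and the prefix. One must then check that each pair is counted exactly once.

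We keep track of the components *still to be processed*. What remains is always a smaller instance of the same problem, so this check does not arise.

## 4 Rényi accountant

A bound $R_\alpha\le\rho$ in both directions gives $(\varepsilon,\delta)$-DP with $\delta=\frac1{\alpha-1}(1-\frac1\alpha)^\alpha e^{(\alpha-1)(\rho-\varepsilon)}$ [4, Proposition 12]. The main theorem supplies such bounds. The proofs for this section are in Appendix A.

**Theorem 4.1** (Lemmas 4.2–4.4 in [17])**.** *Let $\alpha\ge2$ and $p\ge1$ be integers.*

*(a) In the "remove" direction,*
$$
R_\alpha(P\|Q)=\frac1{\alpha-1}\log\Big(b^{-\alpha}\sum_{r\in[b]^\alpha}\ \prod_{s<u}e^{G_{r_sr_u}/\sigma^2}\Big).\tag{1}
$$

*(b) Algorithm 1 runs in time $O(bp\alpha^{2p})$ and memory $O(\alpha^p+bp)$, and its output $\rho$ satisfies*
$$
\rho-\frac{\alpha\tau}{2\sigma^2}\le R_\alpha(P\|Q)\le\rho .
$$
*If $\mathbf C$ is $p$-banded, then $\tau=0$ and the output is exact.*

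*(c) In the "add" direction,*
$$
R_\alpha(Q\|P)\le\frac1{2b\sigma^2}\sum_{i}G_{ii}+\frac{\alpha-1}{2b^2\sigma^2}\sum_{i,j}G_{ij}.
$$

The implied constants are absolute. As in [17], we count operations on real numbers and exclude the cost of forming $\tau$ and the $O(bp)$ entries of $G$ at pairs that are not far. Lemma 4.2 of [17] misprints the sign of the term $\alpha\log b$; formula (1) agrees with their algorithm.

**Weighted moments.** Fix a symmetric $b\times b$ matrix $K$ with positive entries. For an integer $a\ge0$ and weights on the components $i,\dots,b$, define
$$
M_a(w_i,\dots,w_b)=\sum_{r\in\{i,\dots,b\}^a}\ \prod_s w_{r_s}\prod_{s<u}K_{r_sr_u}.
$$
When no component is left, $M_0()=1$ and $M_a()=0$ for $a>0$. The argument of the logarithm in (1) is $M_\alpha(\frac1b,\dots,\frac1b)$ for $K_{ij}=e^{G_{ij}/\sigma^2}$.

**Lemma 4.2** (Deleting a component)**.** *For every such $K$, every $a\ge0$ and all weights,*
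$$
M_a(w_i,\dots,w_b)=\sum_{t=0}^a\binom at\,w_i^t\,K_{ii}^{\binom t2}\;M_{a-t}\bigl(K_{i,i+1}^t\,w_{i+1},\ \dots,\ K_{ib}^t\,w_b\bigr).\tag{2}
$$

The algorithm applies (2) until no component is left. A *term* is a multiple of a weighted moment. If a term of order $a$ arises by deleting components $1,\dots,i$ with exponents $t_1,\dots,t_i$, its *label* is $(a,t_{i-p+2},\dots,t_i)$, that is, its order and the last $p-1$ exponents. We may assume $p\le b$, since no pair is far once $p\ge b$.

> **Algorithm 1** Rényi accountant by deletion
>
> 1. Set $K_{ij}=\exp(\max\{G_{ij}-\tau,0\}/\sigma^2)$ and $S=0$. For far pairs $K_{ij}=1$, and these entries are not stored.
> 2. Expand $M_\alpha(\frac1b,\dots,\frac1b)$ depth first by applying (2) for $i=1,\dots,p-1$.
> 3. Starting from each resulting term in turn:
>    - for $i=p,\dots,b$, apply (2) to all current terms and merge those with equal labels;
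>    - add the final coefficients of $M_0()$ to $S$.
> 4. Return $\rho=\dfrac{\log S}{\alpha-1}+\dfrac{\alpha\tau}{2\sigma^2}$.

The output is the quantity that Algorithm 4 of [17] is designed to compute, and the labels correspond to its states. No closing phase is needed, because deleting an early component passes its interaction with the last components into their weights. Small values of $b$, where the two ends of the band overlap, need no separate treatment.

**The two directions.** In the experiments of [12, 17], the "remove" bound was always the larger one. For the Poisson-subsampled Gaussian, the corresponding inequality was proved by Mironov et al. [16]. It also holds here.

**Proposition 4.3.** *For every real $\alpha>1$, we have $R_\alpha(Q\|P)\le R_\alpha(P\|Q)$.*

Thus the output of Algorithm 1 bounds both directions. This supplement follows from a Gaussian convexity theorem of Chen [5], which Fernández-Unzueta et al. [14] have used to compare Rényi divergences for strongly log-concave laws. It plays no part in the proof of Theorem 4.1.

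## 5 Conditional composition accountant

The second accountant of [17] dominates the conditional laws at each step by a fixed pair, except with probability $\beta$. By conditional composition [6, Theorem 3.1], the overall hockey-stick divergence is then at most that of the product of the $N$ pairs, plus $N\beta$. Here we keep the construction and the strategy of [17] and only shorten the argument. The proofs are in Appendix B.

**Tail bounds.** Fix a step $n$ and relabel the components so that $0\le m_{1,n}\le\dots\le m_{b,n}$. Let $\mathbf x=\mathbf y_{1:n-1}$ denote the earlier outputs, and let $\boldsymbol\mu_j$ consist of the first $n-1$ coordinates of $\mathbf m_j$. Define
$$
h_j(\mathbf x)=\frac{\langle\boldsymbol\mu_j,\mathbf x\rangle-\frac12\|\boldsymbol\mu_j\|^2}{\sigma^2},\qquad
S_i=\sum_{j\le i}e^{h_j},\qquad
L_i=\log\frac{S_{i-1}}{(i-1)\,e^{h_i}}\quad(i\ge2).
$$
For a distribution $\psi$ on $[i-1]$, and with $0\log0=0$, put
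$$
A_i=\sum_{j<i}\psi_j\bigl(h_j-h_i-\log((i-1)\psi_j)\bigr),\qquad
\xi_i=\frac1\sigma\Big\|\sum_{j<i}\psi_j\boldsymbol\mu_j-\boldsymbol\mu_i\Big\| .
$$

**Lemma 5.1.** *Let $\Phi$ be the standard normal CDF. If $\mathbf x\sim\mathcal N(\mathbf v,\sigma^2\mathbf I)$ and $\xi_i>0$, then for every $\theta$,*
$$
\Pr[L_i(\mathbf x)\le\theta]\le\Phi\Big(\frac{\theta-A_i(\mathbf v)}{\xi_i}\Big).
$$
*If $\xi_i=0$, then $L_i\ge A_i(\mathbf v)$ everywhere.*

Under $Q$ we take $\mathbf v=\mathbf 0$. Under $P$ we average the bound over $\mathbf v=\boldsymbol\mu_1,\dots,\boldsymbol\mu_b$. Uniform $\psi$ gives Theorem 5.5 of [17] and its "remove" counterpart. General $\psi$, which may depend on $\mathbf v$, gives their variational bounds.

**Per-step distributions.** Given real thresholds $\theta_2,\dots,\theta_b$, put $\lambda_1=1$ and $\lambda_i=(1+(i-1)e^{\theta_i})^{-1}$ for $i\ge2$. Define
$$
\pi_i=\lambda_i\prod_{j>i}(1-\lambda_j),\qquad
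P^{(n)}=\sum_{i=1}^b\pi_i\,\mathcal N(m_{i,n},\sigma^2),\qquad
Q^{(n)}=\mathcal N(0,\sigma^2).
$$

**Theorem 5.2** (Theorems 5.4 and 5.6 in [17])**.** *Let $\mathbf y\sim P$ ("remove") or $\mathbf y\sim Q$ ("add"). Except with probability at most $\sum_{i\ge2}\Pr[L_i<\theta_i]$,*
$$
(P_{y_n|\mathbf x},Q_{y_n|\mathbf x})\prec(P^{(n)},Q^{(n)})
\quad\text{and}\quad
(Q_{y_n|\mathbf x},P_{y_n|\mathbf x})\prec(Q^{(n)},P^{(n)}).
$$
*In particular, choosing the thresholds by Lemma 5.1 so that $\Pr[L_i<\theta_i]\le\beta/(b-1)$ gives dominance with probability at least $1-\beta$.*

## 6 Conclusion

Once mixture weights are allowed to vary, the Rényi accountant of Schuchardt and Kalinin amounts to applying one binomial identity and collecting like terms. Its cost follows from counting those terms, and by Proposition 4.3 its output covers both neighboring relations.

**Limitations and future work.** We simplify the analysis but do not improve the complexity bounds, and the conversion from Rényi divergence to $(\varepsilon,\delta)$-DP remains lossy. We assume exact arithmetic and report no experiments. All coefficients in (2) are positive, so an implementation can work with their logarithms. Proposition 4.3 concerns Rényi divergences only and does not order the two hockey-stick divergences.

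## A Proofs for Section 4

### A.1 The main theorem

**Proof of Lemma 4.2.** Choose the $t$ positions of $r$ that equal $i$, in $\binom at$ ways. Among themselves they contribute $w_i^tK_{ii}^{\binom t2}$. Any other position, with value $j$ say, forms $t$ pairs with them. This multiplies its weight $w_j$ by $K_{ij}^t$. ∎

**Proof of Theorem 4.1.** The likelihood ratio is
$$
X=\frac{\mathrm dP}{\mathrm dQ}=\frac1b\sum_i e^{\ell_i},\qquad
\ell_i(\mathbf y)=\frac{\langle\mathbf m_i,\mathbf y\rangle-\frac12G_{ii}}{\sigma^2}.
$$
Under $Q$, the $\ell_i$ are jointly Gaussian with means $-G_{ii}/(2\sigma^2)$ and covariances $G_{ij}/\sigma^2$. Recall that $\mathbb Ee^Y=e^{\mathbb EY+\operatorname{Var}(Y)/2}$ for Gaussian $Y$.

**(a)** Expand $X^\alpha=b^{-\alpha}\sum_r e^{\ell_{r_1}+\dots+\ell_{r_\alpha}}$ and take expectations. In each summand the mean cancels the diagonal part of half the variance, which leaves $\exp(\sum_{s<u}G_{r_sr_u}/\sigma^2)$. This is (1).

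**(b)** *Correctness.* By (2), deleting components $1,\dots,i$ with exponents $t_1,\dots,t_i$ leaves order $a=\alpha-\sum_{l\le i}t_l$ and weights
$$
w_j=\frac1b\prod_{l\le i}K_{lj}^{t_l}\qquad(i<j\le b).\tag{3}
$$
If $p\le l\le i-p+1$, then $p\le j-l\le b-p$, so $K_{lj}=1$. Hence only the first $p-1$ and the last $p-1$ exponents affect (3). In each pass of step 3 the first $p-1$ are fixed, so terms with equal labels are multiples of the same moment. Expanding and merging therefore preserve the total, and the algorithm ends with $S=M_\alpha(\frac1b,\dots,\frac1b)$.

Since $G_{ij}\ge0$ and $\tau\ge0$, the matrix of step 1 satisfies $K_{ij}\le e^{G_{ij}/\sigma^2}\le e^{\tau/\sigma^2}K_{ij}$. Each product in (1) has $\binom\alpha2$ factors, so
$$
S\le\mathbb E_QX^\alpha\le e^{\binom\alpha2\tau/\sigma^2}S .
$$
Taking logarithms and dividing by $\alpha-1$ gives both inequalities.

If $\mathbf C$ is $p$-banded, two columns with overlapping supports have indices less than $p$ apart. So $G_{ij}>0$ forces $i-j$ to be at distance less than $p$ from a multiple of $b$. Such a pair is not far, and thus $\tau=0$.

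*Cost.* The number of $d$-tuples of non-negative integers with sum at most $\alpha$ is
$$
\binom{\alpha+d}d=\prod_{j=1}^d\Big(1+\frac\alpha j\Big)\le2\alpha^d,
$$
because $1+\alpha/j\le\alpha$ for $j\ge2$. Step 2 thus yields $O(\alpha^{p-1})$ terms, using $O(p\alpha^{p-1})$ time and $O(p)$ memory. Each of them starts at most $b$ rounds, and each round has $O(\alpha^p)$ labels.

Store only the coefficients, in nested arrays indexed by the label. Such a table has at most $\sum_{d\le p}2\alpha^d=O(\alpha^p)$ cells and access time $O(p)$. Applying (2) to one term means computing $w_i$ from at most $2p-2$ factors of (3) and updating at most $\alpha+1$ entries. The total time is
$$
O(\alpha^{p-1})\cdot b\cdot O(\alpha^p)\cdot O(p\alpha)=O(bp\alpha^{2p}).
$$
Only two tables and the $O(bp)$ stored entries of $K$ are needed at once, so the memory is $O(\alpha^p+bp)$.

**(c)** By Jensen's inequality, $X\ge e^Y$ for the Gaussian variable $Y=\frac1b\sum_i\ell_i$. Therefore
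$$
R_\alpha(Q\|P)=\frac{\log\mathbb E_QX^{1-\alpha}}{\alpha-1}\le\frac{\log\mathbb E_Qe^{(1-\alpha)Y}}{\alpha-1}=-\mathbb E_QY+\frac{\alpha-1}2\operatorname{Var}_Q(Y),
$$
which is the stated bound. ∎

### A.2 The two directions

**Proof of Proposition 4.3.** Theorem 1 of [5] states the following. Let $g$ be a standard Gaussian vector, and let $F$ be convex with $\mathbb Ee^{\lambda F(g)}<\infty$ for all $\lambda>0$. Then $\varphi(\lambda)=\lambda^{-1}\log\mathbb Ee^{\lambda F(g)}$, with $\varphi(0)=\mathbb EF(g)$, is convex on $\mathbb R$.

Take $F(g)=\log X(\sigma g)$. As a log-sum-exp of affine functions, $F$ is convex and Lipschitz, so the theorem applies. Moreover $\varphi(1)=\log\mathbb E_QX=0$. The point $1$ is the average of $\alpha$ and $1-\alpha$ with weights proportional to $\alpha$ and $\alpha-1$. Convexity gives
$$
0\le\alpha\varphi(\alpha)+(\alpha-1)\varphi(1-\alpha)=\log\mathbb E_QX^\alpha-\log\mathbb E_QX^{1-\alpha}.
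$$
Divide by $\alpha-1$. ∎

## B Proofs for Section 5

**Proof of Lemma 5.1.** By concavity of the logarithm,
$$
L_i\ge\log\sum_{j:\,\psi_j>0}\psi_j\,\frac{e^{h_j-h_i}}{(i-1)\psi_j}\ge A_i .
$$
The function $A_i$ is affine, so $A_i(\mathbf x)$ is Gaussian with mean $A_i(\mathbf v)$ and standard deviation $\xi_i$. If $\xi_i=0$, it is constant. ∎

**Proof of Theorem 5.2.** By a union bound, it suffices to prove dominance when $L_i\ge\theta_i$ for all $i\ge2$. These inequalities say that $S_{i-1}/S_i\ge1-\lambda_i$. Multiplying them gives, for every $i\in[b]$,
$$
\frac{S_i}{S_b}\ge\prod_{j>i}(1-\lambda_j)=\pi_1+\dots+\pi_i .\tag{4}
$$
We have $Q_{y_n|\mathbf x}=Q^{(n)}$, and Bayes' rule gives
$$
U:=P_{y_n|\mathbf x}=\sum_j\frac{e^{h_j}}{S_b}\,\mathcal N(m_{j,n},\sigma^2).
$$
By (4), the component index of $U$ is stochastically no larger than that of $P^{(n)}$. The means are sorted, so $U(J)\le P^{(n)}(J)$ for every upper half-line $J$, and the reverse holds for every lower half-line.

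The means are also non-negative, so $\mathrm dU/\mathrm dQ^{(n)}$ is non-decreasing. Hence $H_\gamma(U\|Q^{(n)})$ is attained on an upper half-line $J$ and $H_\gamma(Q^{(n)}\|U)$ on a lower half-line $J'$, where $\emptyset$ and $\mathbb R$ are allowed. Consequently,
$$
\begin{aligned}
H_\gamma(U\|Q^{(n)})&\le P^{(n)}(J)-\gamma Q^{(n)}(J)\le H_\gamma(P^{(n)}\|Q^{(n)}),\\
H_\gamma(Q^{(n)}\|U)&\le Q^{(n)}(J')-\gamma P^{(n)}(J')\le H_\gamma(Q^{(n)}\|P^{(n)}).
\end{aligned}
$$
These hold for all $\gamma>0$, which proves both dominance relations. ∎
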